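# Bayesian functional linear regression on the whole RKHS: a sharp tail condition for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the impact points prior of Berrendero, Coín and Cuevas for functional linear regression. It draws $p\sim\pi$ uniform time instants with independent normal coefficients. We take normal errors of unknown variance, a proper prior with positive continuous density on the intercept and the error scale, and a $\pi$ with infinite support. The true slope may be any element of the reproducing kernel Hilbert space (RKHS) of the regressor. Given $H\in(0,1]$, we prove that the posterior is Hellinger consistent at every parameter, for every regressor that is mean-square Hölder of order $H$, if and only if $\pi(p)\le\exp(-c\min\{p^{1/(2H)},\,p\log p\})$ for some $c>0$ and all large $p$. When this fails, we construct a Gaussian regressor of that regularity for which, at a dense $G_\delta$ set of true parameters, the posterior of the error variance converges to zero along a subsequence. All these parameters lie in the Kullback–Leibler support of the prior. If the regressor need only be continuous, such an example exists however light the tails of $\pi$ are. In contrast, no tail condition is needed for Brownian, fractional Brownian or Ornstein–Uhlenbeck regressors. For Gaussian regressors and a non-normal error density known up to scale, Kullback–Leibler support alone gives consistency under any prior.

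**Keywords:** functional regression · reproducing kernel Hilbert space · impact points · posterior consistency · Kullback–Leibler support

## 1 Introduction

The most general linear prediction of a scalar response from a random curve $X$ uses an arbitrary element of the closed linear span of the variables $X(t)$. Such elements are indexed by the RKHS $\mathcal H(K)$ of the covariance function of $X$. The resulting model contains both the $L^2$-model, based on integrals of $X$, and the impact points models, based on finite sums $\sum_l b_lX(t_l)$ (Berrendero et al., 2024).

Berrendero, Coín and Cuevas (2023) proposed a Bayesian method in which the prior is placed on the finite sums, with a random number of terms. These sums are dense, so one hopes that the posterior will learn every slope in $\mathcal H(K)$. Their experiments, which include $L^2$ slopes and Brownian regressors, point in that direction. Their theory, however, assumes that the true slope is itself a finite sum. Their Theorem 5 gives consistency almost everywhere under the prior. Their Theorem 9 gives Hellinger consistency for Lipschitz trajectories, compactly supported parameters, and a prior on the number of terms with $\pi(p)=O(e^{-\delta p(\log p)^k})$ for some $k>1$.

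Our goal is to determine when the posterior is consistent on the whole of $\mathcal H(K)$. We use their uniform and normal priors for the instants and coefficients, a $\pi$ with infinite support, and a proper prior for the remaining parameters. The answer has three parts.

1. Over the class of regressors that are mean-square Hölder of order $H$, consistency at every parameter is equivalent to an explicit tail condition on $\pi$ (Theorem 5). The condition changes form at the Brownian exponent $H=1/2$. For Lipschitz regressors it only asks for $\pi(p)\le e^{-c\sqrt p}$.
2. If the condition fails, the class contains a Gaussian regressor under which, for a topologically generic true parameter, the posterior is infinitely often nearly certain that there is almost no noise. Among continuous Gaussian regressors there is such an example for every $\pi$, including the Poisson law (Theorem 6).
3. This failure needs both a special regressor and normal errors. It does not occur for Brownian motion and its usual relatives (Theorem 8). With a Gaussian regressor and Kullback–Leibler support, it does not occur for any non-normal error density (Theorem 9).

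#### Relation to earlier work

Posterior convergence in the $L^2$-model was studied, with other priors, by Lian et al. (2016) and Abraham and Grollemund (2020). For binary regression, Diaconis and Freedman (1993) and Coram and Lalley (2006) showed that certain step function priors need no tail condition on the number of steps, except possibly at the constant function $1/2$. Theorem 8 is a result of the same kind, and Theorem 6 shows that it does not extend to general functional regressors.

Kullback–Leibler (KL) support implies weak consistency (Schwartz, 1965) but not Hellinger consistency (Barron et al., 1999). In the latter counterexample the prior is designed around one true density. Bariletto and Walker (2025) argue that such failures are unlikely under ordinary priors, and ask whether the set of densities at which they occur must be small in a topological sense. Theorem 6 gives a negative answer. Its regressor is constructed for the purpose, but the prior is a standard one, nothing depends on the true parameter, and inconsistency holds on a residual set. The category argument is Freedman's (1965). In his discrete setting, however, inconsistency can only occur outside the KL support.

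It is known from minimax testing that a diffuse signal can be confused with normal noise of unknown variance (Ingster et al., 2010; Verzelen, 2012), and we use the second moment calculation from that literature. The new step is to show that the impact points posterior can prefer this false explanation, and to find exactly which tails of $\pi$ allow it.

#### RKHS notation

Throughout, $X$ is a centered second-order process on $[0,1]$ with continuous paths, law $Q_X$ and continuous covariance $K$. Loève's isometry extends the map $K(t,\cdot)\mapsto X(t)$ to a linear isometry $\beta\mapsto\langle X,\beta\rangle_K$ from $\mathcal H(K)$ onto the closed linear span of $X$. In particular, $\operatorname{Var}\langle X,\beta\rangle_K=\|\beta\|_K^2$. We use a version that is jointly measurable in the path and in $\beta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

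#### Organization of the article

Section 2 fixes the model and the prior. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 The RKHS linear model

We observe i.i.d. copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair satisfying

$$Y=\mu_\theta(X)+\sigma\varepsilon,\qquad \mu_\theta(X)=\alpha+\langle X,\beta\rangle_K. \tag{2.1}$$

The parameter is $\theta=(\alpha,\beta,\sigma)\in\Theta=\mathbb R\times\mathcal H(K)\times(0,\infty)$, with the product topology. The error $\varepsilon$ is independent of $X$, and it is standard normal except in Section 3.4. We write $P_\theta$ for the law of $(X,Y)$, and $f_\theta$ for its density with respect to the product of $Q_X$ and Lebesgue measure. The true parameter is $\theta_0$, and $\Delta_\theta=\mu_\theta-\mu_{\theta_0}$.

#### Prior distributions

Fix $\eta>0$ and a distribution $\pi$ on $\mathbb N$ with infinite support. Draw $p\sim\pi$ and set

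$$\beta=\sum_{l=1}^p b_lK(t_l,\cdot),\qquad t_l\sim\mathcal U[0,1],\qquad b_l\sim\mathcal N(0,\eta^2), \tag{2.2}$$

with all variables independent. Independently of these, $(\alpha,\sigma)$ has a continuous and strictly positive probability density on $\mathbb R\times(0,\infty)$. Berrendero et al. (2023) also use proper priors in their theory, although their experiments use an improper prior on $(\alpha,\sigma^2)$ and a truncated $\pi$.

We call the prior $\Pi$ and the posterior $\Pi_n$. We also regard them as distributions of $p$, $\tau=(t_l)$ and $b=(b_l)$.

The prior has full support in $\Theta$. Indeed, finite sums are dense, depend continuously on $(\tau,b)$, and can be padded with zero coefficients. Since

$$D_{\rm KL}(P_{\theta_0}\|P_\theta)=\log\frac{\sigma}{\sigma_0}+\frac{\sigma_0^2+(\alpha-\alpha_0)^2+\|\beta-\beta_0\|_K^2}{2\sigma^2}-\frac12,$$

every $\theta_0\in\Theta$ is in the KL support of $\Pi$. That is, $\Pi(D_{\rm KL}(P_{\theta_0}\|P_\theta)<r)>0$ for all $r>0$.

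## 3 Posterior consistency

Let $d_H^2(f,f')=1-\int\sqrt{ff'}$ be the squared Hellinger distance. We say that the posterior *concentrates on* the sets $B_n$ if $\Pi_n(B_n)\to1$ almost surely under $\theta_0$.

**Definition 1.** The posterior is *consistent* at $\theta_0$ if it concentrates on $\{d_H(f_{\theta_0},f_\theta)<r\}$ for every $r>0$.

For normal errors,

$$d_H^2(f_{\theta_0},f_\theta)=1-\sqrt{\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}}\;\mathbb E\exp\left\{-\frac{\Delta_\theta(X)^2}{4(\sigma^2+\sigma_0^2)}\right\}. \tag{3.1}$$

So Hellinger convergence means that $\sigma\to\sigma_0$ and that $\Delta_\theta(X)\to0$ in probability. If $X$ is Gaussian, this is the same as $\theta\to\theta_0$ in $\Theta$.

We rely on the following form of Schwartz's theorem, valid for any dominated i.i.d. model (see Ghosal and van der Vaart, 2017, Section 6.4).

**Theorem 2 (Schwartz).** *Let $\theta_0$ be in the KL support of the prior. Suppose that, for some $c>0$ and all large $n$, either $\Pi(B_n)\le e^{-cn}$, or there is a test of $\theta_0$ against $B_n$ whose error probabilities are all at most $e^{-cn}$. Then $\Pi_n(B_n)\to0$ almost surely.*

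By Hoeffding's inequality, the posterior therefore concentrates on $\{|\mathbb E_\theta g-\mathbb E_{\theta_0}g|<r\}$ for every bounded measurable $g$ and every $r>0$. Apply this to $g=e^{iR}$, where $R=Y-\mu_{\theta_0}(X)$. The posterior concentrates on

$$\Big|\,e^{-\sigma^2/2}\,\big|\mathbb Ee^{i\Delta_\theta(X)}\big|-e^{-\sigma_0^2/2}\Big|<r. \tag{3.2}$$

When $X$ is Gaussian, this says that it concentrates on

$$\big|\,\sigma^2+\|\beta-\beta_0\|_K^2-\sigma_0^2\,\big|<r. \tag{3.3}$$

The question is how the posterior divides $\sigma_0^2$ between the two terms.

### 3.1 A sharp tail condition

For $0<H\le1$ define

$$\kappa_H(p)=\begin{cases}p\log p,&0<H<1/2,\\ p^{1/(2H)},&1/2\le H\le1.\end{cases}$$

**Condition 3 (Hölder regressor).** There is a constant $C$ such that $\mathbb E(X(t)-X(t'))^2\le C|t-t'|^{2H}$ for all $t,t'\in[0,1]$.

**Condition 4 (Prior tail).** There is $c>0$ such that $\pi(p)\le e^{-c\kappa_H(p)}$ for all large $p$.

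**Theorem 5.** *Fix $H\in(0,1]$ and the model and prior of Section 2. The following are equivalent.*

*(i) Condition 4 holds.*

*(ii) For every process satisfying Condition 3, the posterior is consistent at every $\theta_0\in\Theta$.*

*(iii) For every Gaussian process satisfying Condition 3, the posterior is consistent at every $\theta_0\in\Theta$.*

For common choices of $\pi$ this gives the following.

| Prior $\pi$ | Values of $H$ for which (ii) holds |
|---|---|
| Poisson | all |
| Geometric or negative binomial | $H\ge1/2$ |
| $\pi(p)\propto\exp(-p^a)$, with $0<a<1$ | $H\ge1/(2a)$ |
| Polynomial tails | none |

### 3.2 Inconsistency at generic parameters

The necessity of Condition 4 follows from a stronger statement.

**Theorem 6.** *For the model and prior of Section 2, there exist a centered Gaussian process $X$ with continuous paths and a dense $G_\delta$ set $\Theta_*\subset\Theta$ with the following property. For every $\theta_0\in\Theta_*$ there is a deterministic sequence of sample sizes along which, almost surely and for every $r>0$,*

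$$\Pi_n\Big(\sigma<r,\ \big|\,\|\beta-\beta_0\|_K^2-\sigma_0^2\big|<r\Big)\longrightarrow1 .$$

*If Condition 4 fails for a given $H\in(0,1]$, then $X$ can be chosen to satisfy Condition 3 with that $H$.*

By (3.1), along this sequence the Hellinger distance from a posterior draw to the truth tends to its largest possible value, $1$. The process depends only on $\pi$, $\eta$ and $H$.

Informally, the mechanism is as follows. The true slope has a small component that the prior can only produce cheaply together with a high-dimensional random term $h$. The prior cost of fitting that component is inversely proportional to $\|h\|_K^2$. Once $h$ is averaged out, its effect on the likelihood is nearly that of additional normal noise. So the posterior takes $\|h\|_K^2$ as large as (3.3) allows, and $\sigma$ goes to zero.

### 3.3 Regressors that need no tail condition

The processes in Theorem 6 fluctuate only at widely separated scales. If a Gaussian process fluctuates at every scale as much as Condition 3 allows, then a sum with many terms is very unlikely to have bounded norm. This replaces the tail condition. We use a one-sided form of local nondeterminism (Berman, 1973).

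**Condition 7 (Nondeterminism).** The process $X$ is Gaussian, and there is $c>0$ such that $\operatorname{Var}(X(t)\mid X(t'),\,t'\le t-u)\ge cu^{2H}$ whenever $0<u\le t\le1$.

**Theorem 8.** *Suppose that Conditions 3 and 7 hold with the same $H$. Then, for the model and prior of Section 2 with any $\pi$ of infinite support, the posterior is consistent at every $\theta_0\in\Theta$.*

Brownian motion and the Ornstein–Uhlenbeck process satisfy both conditions with $H=1/2$. Fractional Brownian motion satisfies them with its Hurst index, by its moving average representation. These are three of the four Gaussian regressors in the experiments of Berrendero et al. (2023). The fourth has a squared exponential kernel and falls under Theorem 5 with $H=1$.

### 3.4 Non-normal errors

Suppose now that $\varepsilon$ in (2.1) has a fixed Lebesgue density $g$, which is used both to generate the data and in the likelihood.

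**Theorem 9.** *Let $X$ be Gaussian, and suppose that $g$ is not a normal density. Then, for any prior on $\Theta$ and any $\theta_0$ in its KL support, the posterior concentrates on every neighborhood of $\theta_0$ in $\Theta$. In particular, it is consistent at $\theta_0$.*

Together with Theorem 6, this singles out the normal law. It is the only error density for which KL support can fail to give consistency with a Gaussian regressor. The normal law plays a similar exceptional role in errors-in-variables models (Reiersøl, 1950). Our proof verifies what Bariletto et al. (2025) call sequential identifiability.

If $\log g$ is Lipschitz and $\mathbb E|\varepsilon|<\infty$, then

$$D_{\rm KL}(P_{\theta_0}\|P_\theta)\le\log(\sigma/\sigma_0)+C\big(|\sigma_0/\sigma-1|+\mathbb E|\Delta_\theta(X)|/\sigma\big).$$

This covers Laplace errors, logistic errors, and Student errors with more than one degree of freedom. For these, the prior of Section 2 is consistent at every parameter, for every continuous Gaussian regressor.

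## 4 Conclusion

Density of the finite sums in $\mathcal H(K)$ is not enough for the impact points posterior to learn every slope. Over a Hölder class of regressors, what is needed is exactly Condition 4. A Poisson prior on the number of points satisfies it for every $H$, and for Brownian-type regressors any prior with infinite support will do. Over all continuous regressors, no tail condition is enough.

The regressors in our counterexamples are artificial, and we do not suggest that they are common in applications. Theorem 6 concerns the posterior distribution itself, and makes no claim about the posterior mean or the predictive distribution. We have not treated contraction rates or the logistic model.

## A Proofs

The standard concentration inequalities used below can be found in Boucheron et al. (2013).

### A.1 Consistency under the tail condition

Let $[u]$ denote $u$ truncated to $[-1,1]$, and let $\|\cdot\|_2$ be the norm of $L^2(Q_X)$. We use two known entropy bounds, for $0<r<1$.

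- **(E1)** Let $\mathcal V$ be a $d$-dimensional space of measurable functions and let $u_0$ be a fixed measurable function. Then $\{[u+u_0]:u\in\mathcal V\}$ is covered by $(C/r)^{2(d+2)}$ balls of radius $r$ in $L^2(Q_X)$, with $C$ universal (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18).
- **(E2)** If a subset of a Hilbert space has $r$-covering numbers $O(r^{-1/H})$, then the logarithm of the $r$-covering number of its absolutely convex hull is $O(r^{-2/(2H+1)})$ (Carl, 1997).

**Lemma A.1.** *Assume Condition 3 and let $0<\zeta<1$. There are $\delta,c>0$ and closed sets $\mathcal F_n\subseteq\mathcal H(K)$ such that, for large $n$:*

*(i) $\Pi(\beta\notin\mathcal F_n\mid p)\le e^{-cn}$ whenever $\kappa_H(p)\le\delta n$;*

*(ii) $\{[\Delta_\theta]:\beta\in\mathcal F_n\}$ is covered by at most $e^{\zeta n}$ balls of radius $3\zeta$ in $L^2(Q_X)$.*

*Proof.* We take $\mathcal F_n$ to be the set of slopes within distance $2\zeta$ of $\mathcal V_n+\mathcal N_n$. Here $\mathcal V_n$ is a subspace of dimension at most $\gamma n$, and $\mathcal N_n$ has at most $e^{\gamma n}$ elements. Truncation is $1$-Lipschitz, so (E1), applied for each element of $\mathcal N_n$, gives (ii) if $\gamma=\gamma(\zeta)$ is small enough. It remains to choose $\mathcal V_n$, $\mathcal N_n$ and $\delta$ so that (i) holds.

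*Case $H<1/2$.* For large $n$, the bound $p\log p\le\delta n$ implies $p\le2\delta n/\log n$. Outside an event of probability at most $2ne^{-n/(2\eta^2)}$, every $|b_l|$ is at most $\sqrt n$. Round each $b_l$ to a multiple of $n^{-2}$, and round each $t_l$ down to a multiple of $n^{-2/H}$. This moves $\beta$ by $O(n^{-1/2})$. The rounded slopes form a set $\mathcal N_n$ with $\log|\mathcal N_n|\le C\delta n$, where $C$ depends only on $H$. Take $\mathcal V_n=\{0\}$ and $\delta$ small.

*Case $H\ge1/2$.* Now $p\le(\delta n)^{2H}$. Let $m=\lfloor\gamma n\rfloor$, and let $\mathcal V_n$ be spanned by $K(i/m,\cdot)$, $1\le i\le m$. Every $K(t,\cdot)$ is within $Cm^{-H}$ of $\mathcal V_n$. Hence, if $\delta/\gamma$ is small,

$$\mathbb E_\Pi[\operatorname{dist}(\beta,\mathcal V_n)^2\mid p,\tau]\le C\eta^2pm^{-2H}\le\zeta^2/2 .$$

Given $(p,\tau)$, the set of vectors $b$ with $\operatorname{dist}(\beta,\mathcal V_n)\le\zeta$ therefore has probability at least $1/2$.

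As in van der Vaart and van Zanten (2008), we enlarge this set using Gaussian isoperimetry. With probability at least $1-e^{-n/2}$ we have $b=b'+b''$, where $b'$ is in the set and $b''$ has Euclidean norm at most $\eta\sqrt n$. Then

$$\sum_l|b_l''|\le B:=\eta\,\delta^Hn^{H+1/2}.$$

So $\sum_lb_l''K(t_l,\cdot)$ lies in $B$ times the absolutely convex hull of $\{K(t,\cdot):t\in[0,1]\}$. By (E2), that set has a $\zeta$-net $\mathcal N_n$ with

$$\log|\mathcal N_n|\le C(B/\zeta)^{2/(2H+1)}=C(\eta\delta^H/\zeta)^{2/(2H+1)}\,n .$$

This is at most $\gamma n$ for small $\delta$. ∎

#### Proof of Theorem 5

Clearly (ii) implies (iii). Theorem 6, proved independently in Section A.3, shows that (iii) implies (i). We prove that (i) implies (ii).

Summing Condition 4 over $p$ shows that $\Pi(\kappa_H(p)>\delta n)$ is exponentially small in $n$. By Theorem 2,

$$\Pi_n(\kappa_H(p)>\delta n)\to0\quad\text{a.s., for every }\delta>0. \tag{A.1}$$

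This is the only use of Condition 4.

*Reduction to a sieve.* Fix $r\in(0,1)$ and let $\Phi$ be the standard normal distribution function. Put

$$M=\sigma_0+1,\qquad c_M=2\Phi(1/M)-1,\qquad a=c_Mr^2/2,\qquad\zeta=a^2/16 .$$

By (3.2), (A.1), Lemma A.1(i) and Theorem 2, the posterior concentrates on $\{\sigma\le M,\ \beta\in\mathcal F_n\}$.

*Tests.* Let $\theta$ belong to this set and satisfy $\|[\Delta_\theta]\|_2\ge r$. We have

$$\mathbb E_\theta[\operatorname{sign}R\mid X]=2\Phi(\Delta_\theta(X)/\sigma)-1 .$$

This has the sign of $\Delta_\theta(X)$, and by concavity its modulus is at least $c_M|[\Delta_\theta(X)]|$. Let $g$ be a center of the cover in Lemma A.1(ii) within $3\zeta$ of $[\Delta_\theta]$. Truncating the centers, we may assume $|g|\le1$. Then

$$\mathbb E_\theta[g(X)\operatorname{sign}R]\ge c_Mr^2-3\zeta\ge a,\qquad\mathbb E_{\theta_0}[g(X)\operatorname{sign}R]=0 .$$

Reject $\theta_0$ if the sample mean of $g(X)\operatorname{sign}R$ exceeds $a/2$ for some center $g$. By Hoeffding's inequality, all error probabilities are at most $e^{\zeta n-a^2n/8}=e^{-\zeta n}$.

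*Conclusion.* By Theorem 2, the posterior concentrates on $\{\|[\Delta_\theta]\|_2<r\}$ for every $r$. Since $|1-\mathbb Ee^{i\Delta_\theta(X)}|\le2\|[\Delta_\theta]\|_2$, (3.2) shows that it also concentrates on $\{|\sigma-\sigma_0|<r\}$ for every $r$. Consistency follows from (3.1). ∎

### A.2 Consistency without a tail condition

For Gaussian $X$ and $z>0$ we have $e^{-z\|\beta\|_K^2}=\mathbb E\exp\{i\sqrt{2z}\,\langle X,\beta\rangle_K\}$. Integrating over $b$ and $\tau$ in (2.2) gives

$$\mathbb E_\Pi\big[e^{-z\|\beta\|_K^2}\mid p\big]=\mathbb E\left(\int_0^1e^{-z\eta^2X(t)^2}\,dt\right)^{p}. \tag{A.2}$$

#### Proof of Theorem 8

It is enough to establish (A.1). By (3.3), the posterior concentrates on $\{\|\beta\|_K\le M\}$, where now $M=\|\beta_0\|_K+\sigma_0+1$. By Theorem 2, it therefore suffices to show that

$$\Pi(\|\beta\|_K\le M\mid p)\le e^{-c\kappa_H(p)}\quad\text{for large }p. \tag{A.3}$$

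*Time spent near zero.* Let $\ell$ be the Lebesgue measure of $\{t:|X(t)|\le r\}$. For an integer $m\ge1$,

$$m\ell=\int_0^1\sum_{i=0}^{m-1}\mathbf 1\{|X((u+i)/m)|\le r\}\,du .$$

By Condition 7, each indicator with $i\ge1$ has conditional mean at most $Crm^H$ given the previous ones. Jensen's inequality in $u$ gives $\mathbb Ee^{m\ell}\le\exp(1+C_1rm^{H+1})$ for a constant $C_1$. Hence $\mathbb P(\ell\ge x)\le e^{1-mx/2}$ whenever $0<x<1$ and $C_1rm^H\le x/2$. In that case, (A.2) and Markov's inequality give

$$\Pi(\|\beta\|_K\le M\mid p)\le e^{zM^2}\Big\{\big(x+(1-x)e^{-z\eta^2r^2}\big)^p+e^{1-mx/2}\Big\}. \tag{A.4}$$

*Case $H\ge1/2$.* Take $x=1/2$, $r^2=8M^2/(\eta^2p)$, $m=\lfloor(4C_1r)^{-1/H}\rfloor$ and $z=\gamma m$. Then $m$ is of exact order $p^{1/(2H)}$, and in particular $m=O(p)$. For a small constant $\gamma$ we thus have $z\eta^2r^2\le1$ and $zM^2\le m/8$. The base of the $p$-th power in (A.4) is then at most $1-2zM^2/p$. So (A.4) is at most $e^{-\gamma M^2m}+e^{1-m/8}$, which proves (A.3).

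*Case $H<1/2$.* Choose $\gamma>0$ with $H(1+2\gamma)+\gamma<1/2$. Take $x=p^{-\gamma}$, $r=p^{-1/2}\log p$, $m=\lceil p^{1+2\gamma}\rceil$ and $z=p$. For large $p$, (A.4) applies and is at most

$$e^{pM^2}\big\{(2p^{-\gamma})^p+e^{1-p^{1+\gamma}/2}\big\}.$$

This again proves (A.3). ∎

#### Proof of Theorem 9

Let $\varphi$ be the characteristic function of $\sigma_0\varepsilon$. Under $\theta$, the residual $R$ has characteristic function

$$e^{ia\omega-v\omega^2/2}\varphi(s\omega),\qquad a=\alpha-\alpha_0,\quad v=\|\beta-\beta_0\|_K^2,\quad s=\sigma/\sigma_0 .$$

Consider a sequence of parameters along which the law of $R$ converges weakly to that of $\sigma_0\varepsilon$. Fix $\omega\ne0$ with $\varphi(\omega)\ne0$. Convergence at this point shows that $v$ stays bounded, and so does $s$ by the Riemann–Lebesgue lemma. Tightness then bounds $a$. Every limit point $(a,v,s)$ satisfies

$$\varphi(\omega)=e^{ia\omega-v\omega^2/2}\varphi(s\omega)\quad\text{for all }\omega .$$

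If $s<1$, iteration gives $\varphi(\omega)=\exp\{ia\omega/(1-s)-v\omega^2/(2-2s^2)\}$. Then $\varepsilon$ is normal or degenerate, which is excluded. If $s>1$, then $|\varphi(\omega)|\le|\varphi(s^k\omega)|\to0$ for every $\omega\neq0$, contradicting continuity at $0$. So $s=1$, and hence $a=v=0$. The sequence therefore converges to $\theta_0$ in $\Theta$.

Weak convergence of laws on $\mathbb R$ is metrizable. So every neighborhood of $\theta_0$ contains a set

$$\Big\{\theta:\max_{i\le k}|\mathbb E_\theta g_i(R)-\mathbb E_{\theta_0}g_i(R)|<r\Big\}$$

with $g_1,\dots,g_k$ bounded and continuous. The posterior concentrates on such sets by Theorem 2 and Hoeffding's inequality. Finally, convergence in $\Theta$ implies Hellinger convergence, because translations and dilations act continuously on $\sqrt g\in L^2(\mathbb R)$. ∎

### A.3 Inconsistency at generic parameters

We first measure how well a random slope imitates normal noise. The second moment of the likelihood ratio will be too large to use directly. We combine it with concentration, in the spirit of Frieze (1990).

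**Lemma A.2.** *Let $X$ be Gaussian, and let $\Lambda$ be a finitely supported distribution on $\{h\in\mathcal H(K):\|h\|_K^2=v\}$. Put $\tilde\sigma^2=\sigma^2+v$ and*

$$P=P^n_{(\alpha,\tilde\beta,\tilde\sigma)},\qquad\bar P=\int P^n_{(\alpha,\tilde\beta+h,\sigma)}\,d\Lambda(h),\qquad\Xi=\log\iint e^{n\langle h,h'\rangle_K^+/\sigma^2}d\Lambda(h)\,d\Lambda(h'),$$

*where $u^+=\max(u,0)$. Then $D_{\rm KL}(P\|\bar P)\le C(\sqrt{n\Xi}+\Xi+1)$, where $C$ depends only on an upper bound for $\tilde\sigma/\sigma$.*

*Proof.* We may assume $v>0$. Let $\mathbf R$ and $\mathbf U_h$ be the $n$-vectors with entries $Y_i-\alpha-\langle X_i,\tilde\beta\rangle_K$ and $\langle X_i,h\rangle_K$.

*Second moment.* Let $\mathsf H_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of $(\alpha,\tilde\beta+h,\sigma)$ against $(\alpha,\tilde\beta,\tilde\sigma)$ for observation $i$ is

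$$\sum_{k\ge0}(\sqrt v/\tilde\sigma)^k\,\mathsf H_k(U_{h,i}/\sqrt v)\,\mathsf H_k(R_i/\tilde\sigma).$$

Under $P$, the product of the ratios for $h$ and $h'$ thus has mean $(1-\langle h,h'\rangle_K/\tilde\sigma^2)^{-1}$. This is at most $\exp(\langle h,h'\rangle_K^+/\sigma^2)$, because $\langle h,h'\rangle_K\le v$. Writing $Z=d\bar P/dP$, we get

$$D_{\rm KL}(\bar P\|P)\le\log\mathbb E_PZ^2\le\Xi .$$

*Reversing the divergence.* Define $F\ge0$ by

$$F^2=-2\log\int e^{-|\mathbf R-\mathbf U_h|^2/(2\sigma^2)}d\Lambda(h)=\min_\nu\left\{\int\frac{|\mathbf R-\mathbf U_h|^2}{\sigma^2}\,d\nu(h)+2D_{\rm KL}(\nu\|\Lambda)\right\},$$

where the minimum is over probability measures. Then

$$\log Z=n\log(\tilde\sigma/\sigma)+|\mathbf R|^2/(2\tilde\sigma^2)-F^2/2 .$$

The mean of $|\mathbf R|^2$ is $n\tilde\sigma^2$ under both $P$ and $\bar P$. With $A^2=n(1+\log(\tilde\sigma^2/\sigma^2))$, it follows that

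$$2D_{\rm KL}(P\|\bar P)=\mathbb E_PF^2-A^2,\qquad0\le2D_{\rm KL}(\bar P\|P)=A^2-\mathbb E_{\bar P}F^2 .$$

Let $e$ range over an orthonormal basis of the span of the support of $\Lambda$. Under $P$, the entries of $\mathbf R/\tilde\sigma$ and of the vectors $\mathbf U_e$ are independent standard normals. Each $|\mathbf R-\mathbf U_h|/\sigma$ is a Lipschitz function of them, with constant $\ell=\sqrt2\,\tilde\sigma/\sigma$. By the variational formula, $F$ is a minimum of $\ell$-Lipschitz functions, so it is $\ell$-Lipschitz.

The Gaussian transportation and Poincaré inequalities now give

$$\mathbb E_PF\le\mathbb E_{\bar P}F+\ell\sqrt{2D_{\rm KL}(\bar P\|P)}\le A+\ell\sqrt{2\Xi},\qquad\operatorname{Var}_PF\le\ell^2 .$$

Hence $2D_{\rm KL}(P\|\bar P)\le(A+\ell\sqrt{2\Xi})^2+\ell^2-A^2$, which is the claim. ∎

#### A family of processes

For a closed interval $I$, let $\psi_I$ be the continuous function that equals $1$ on the middle half of $I$ (its *plateau*), vanishes outside $I$, and is linear on the two outer quarters. Then $\int\psi_I^2=\frac23|I|$.

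*Level* $j\ge1$ consists of two intervals $J_j,I_j\subseteq[2^{-j-1},2^{-j}]$ with disjoint interiors. The interval $I_j$ is split into $N_j$ equal parts $I_{j,m}$. We call $J_j$ and the $I_{j,m}$ *cells*. With independent standard normal variables $\xi_j$ and $W_{j,m}$, set

$$X(t)=\sum_{j\ge1}\Big\{s_j'\,\xi_j\,\psi_{J_j}(t)+s_j\sum_{m=1}^{N_j}(\rho_j\xi_j+W_{j,m})\,\psi_{I_{j,m}}(t)\Big\}. \tag{A.5}$$

We call $s_j'$ and $s_j$ the *amplitudes* of the corresponding cells. We will always have

$$0<s_j'\le s_j\le1,\qquad0\le\rho_j\le1,\qquad N_j\ge e^j,\qquad s_j^2\log N_j\to0 . \tag{A.6}$$

By the Borel–Cantelli lemma, almost surely the variables of level $j$ are bounded by $2\sqrt{\log N_j}$ for all large $j$. So the paths are continuous at $0$, and elsewhere the sum is locally finite.

If every cell $I$ has amplitude at most $|I|^H$, then Condition 3 holds. Indeed, at most two cells contribute to $X(t)-X(t')$, and each contributes a term of $L^2$-norm at most

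$$\sqrt2\,|I|^H\min\{1,4|t-t'|/|I|\}\le4\sqrt2\,|t-t'|^H .$$

We identify $\beta$ with $\langle X,\beta\rangle_K$. The $\xi_j$ and $W_{j,m}$ then form an orthonormal basis of $\mathcal H(K)$. Let $S_j$ be the coordinate of $\beta$ on $\xi_j$. Let $h_j=\sum_mw_mW_{j,m}$ be its projection on the span of the $W_{j,m}$.

Fix a sequence $(v_j)$ of positive rationals in which each positive rational appears infinitely often. Each level will also have a sample size $n_j$, and we write

$$\Gamma_j=n_j/j^3 .$$

Let $d_j$ be the number of cells in the levels below $j$. The levels are built in order, with $n_j$ so large that

$$\log n_j\ \ge\ j,\ d_j,\ \text{and the reciprocal length and amplitude of every cell below level }j. \tag{A.7}$$

We seek the following two properties. The first says that fitting $\xi_j/j$ with a small $h_j$ is expensive under the prior. The second says that it can be fitted at the matching cost with an $h_j$ that imitates noise.

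**(U)** For all $x\in(0,1)$ and $u>0$,

$$\limsup_{j\to\infty}\ \Gamma_j^{-1}\log\Pi\big(S_j\ge x/j,\ \|h_j\|_K^2\le u\big)\le-x^2/u .$$

**(L)** Fix a rational $v>0$, numbers $v'>v$ and $D>0$, and a slope $\beta_*$ involving finitely many levels. For large $j$ with $v_j=v$, there are a $\sigma$-field $\mathcal G_j$, generated by functions of $(p,\tau,b)$, and an event $A_j\in\mathcal G_j$ with

$$\Pi(A_j)\ge\exp\{-(1+o(1))\Gamma_j/v\}.$$

On $A_j$, both $\beta-h_j$ and $\|h_j\|_K$ are $\mathcal G_j$-measurable, the conditional law $\Lambda$ of $h_j$ given $\mathcal G_j$ has finite support, and

$$\|\beta-h_j-\beta_*-\xi_j/j\|_K\le\frac2{n_j},\qquad\|h_j\|_K^2\le v',\qquad\log\iint e^{Dn_j\langle h,h'\rangle_K^+}d\Lambda\,d\Lambda\le\frac{n_j}{j^7}.$$

**Lemma A.3.** *If the process (A.5) satisfies (A.6), (A.7), (U) and (L), then there is a dense $G_\delta$ set $\Theta_*$ with the property stated in Theorem 6.*

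*Proof.* Fix $\theta_*=(\alpha_*,\beta_*,\sigma_*)$ with $\beta_*$ involving finitely many levels, and fix $0<\delta<\sigma_*$. Choose a rational $v$ and a number $v'$ with $\sigma_*^2-\delta^2<v<v'<\sigma_*^2$. Then choose $\gamma\in(0,1)$ so small that

$$\frac{(1-\gamma)^2}{u}>\frac{1+\gamma}{v},\qquad\text{where }u=\sigma_*^2+\gamma-\delta^2. \tag{A.8}$$

Put $\beta_j=\beta_*+\xi_j/j$ and $\theta_j=(\alpha_*,\beta_j,\sigma_*)$. We let $j\to\infty$ through the levels with $v_j=v$, write $n=n_j$, and first prove that

$$\mathbb E_{\theta_j}\Pi_{n}(\sigma\ge\delta)\to0. \tag{A.9}$$

*The denominator.* Let $Z_j=\int(dP_\theta^n/dP_{\theta_j}^n)\,d\Pi(\theta)$. Take $A_j$ from (L) with $D=2/(\sigma_*^2-v')$, and set

$$A_j'=A_j\cap\big\{|\alpha-\alpha_*|\le1/n,\ \ |\sigma^2+\|h_j\|_K^2-\sigma_*^2|\le1/n\big\}.$$

The prior density of $(\alpha,\sigma)$ is bounded below on compact sets, so $\Pi(A_j')\ge cn^{-2}\Pi(A_j)$. For large $j$, we have $\sigma^2\ge1/D$ on $A_j'$.

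Condition on $\mathcal G_j$, $\alpha$ and $\sigma$, at a point of $A_j'$. The conditional mixture of the laws $P_\theta^n$ is the measure $\bar P$ of Lemma A.2, with $\tilde\beta=\beta-h_j$. Let $P$ be the other measure in that lemma. Then $D_{\rm KL}(P\|\bar P)=O(\Gamma_j/\sqrt j)$. The negative part of $\log(dP/d\bar P)$ has $P$-mean at most $1$, so Markov's inequality gives

$$P\big(d\bar P/dP<e^{-\gamma\Gamma_j/(2v)}\big)\to0 .$$

The parameter of $P$ is within $O(1/n)$ of $\theta_j$. By Pinsker's inequality, the total variation distance between $P$ and $P_{\theta_j}^n$ is $O(n^{-1/2})$. Therefore

$$P_{\theta_j}^n\big(d\bar P/dP_{\theta_j}^n<\tfrac12e^{-\gamma\Gamma_j/(2v)}\big)\to0,$$

uniformly in the conditioning values.

By Fubini's theorem and Markov's inequality, with probability tending to one the opposite bound holds on at least half of the prior mass of $A_j'$. Hence, with $P_{\theta_j}^n$-probability tending to one,

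$$Z_j\ge\tfrac14\,\Pi(A_j')\,e^{-\gamma\Gamma_j/(2v)}\ge e^{-(1+\gamma)\Gamma_j/v}. \tag{A.10}$$

*Tests.* Now let $R=Y-\mu_{\theta_j}(X)$. For large $j$,

$$q(\theta):=\mathbb E_\theta R^2=(\alpha-\alpha_*)^2+\|\beta-\beta_j\|_K^2+\sigma^2,\qquad\mathbb E_\theta[R\xi_j]=S_j-1/j .$$

Let $B_j=\{q(\theta)\le\sigma_*^2+\gamma,\ S_j\ge(1-\gamma)/j\}$. Reject $\theta_j$ if the sample mean of $R^2$ exceeds $\sigma_*^2+\gamma/2$, or if that of $R\xi_j$ is below $-\gamma/(2j)$.

Under any $\theta$, the variable $R^2/q(\theta)$ has a sub-exponential norm bounded by a universal constant. When $q(\theta)\le\sigma_*^2+\gamma$, the sub-exponential norm of $R\xi_j$ is also bounded. By Bernstein's inequality, this test of $\theta_j$ against the complement of $B_j$ has error probabilities at most $2e^{-cn/j^2}=2e^{-cj\Gamma_j}$.

*The posterior.* On $B_j\cap\{\sigma\ge\delta\}$ we have $\|h_j\|_K^2\le\|\beta-\beta_j\|_K^2\le u$. Combining the test with (A.10) and Fubini's theorem,

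$$\mathbb E_{\theta_j}\Pi_n(\sigma\ge\delta)\le o(1)+e^{(1+\gamma)\Gamma_j/v}\Big\{2e^{-cj\Gamma_j}+\Pi\big(S_j\ge(1-\gamma)/j,\ \|h_j\|_K^2\le u\big)\Big\}.$$

This tends to zero by (U) and (A.8), which proves (A.9).

*The category argument.* For $i\ge1$ let

$$\mathcal O_i=\{\theta\in\Theta:\ \mathbb E_\theta\Pi_n(\sigma\ge1/i)<2^{-i}\text{ for some }n\ge i\}.$$

This set is open, because $\theta\mapsto P_\theta^n$ is continuous in total variation. It is dense by (A.9), because $\theta_j\to\theta_*$ and the points $\theta_*$ are dense. Since $\Theta$ is Polish, Baire's theorem shows that $\Theta_*=\bigcap_i\mathcal O_i$ is a dense $G_\delta$.

For $\theta_0\in\Theta_*$, let $n(i)\ge i$ be the sample sizes given by the definition of $\mathcal O_i$. The series $\sum_i\Pi_{n(i)}(\sigma\ge1/i)$ has finite mean, so its terms tend to zero almost surely. The assertion about $\|\beta-\beta_0\|_K^2$ then follows from (3.3). ∎

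It remains to construct the process. In the next two proofs we omit the subscript $j$ from $n$, $N$, $s$, $s'$, $\rho$ and $\Gamma$.

**Lemma A.4.** *Suppose that Condition 4 fails for some $H\in[1/2,1]$. Then there is a process (A.5) satisfying (A.6), (A.7), (U), (L) and Condition 3 with that $H$.*

*Proof. Construction.* Let $J_j$ and $I_j$ be the two halves of $[2^{-j-1},2^{-j}]$, each of length $\lambda=2^{-j-2}$. Let $\rho=0$. For an integer $p_j$, put

$$s^2=\frac{3v_j}{2\eta^2\lambda p_j},\qquad N=\lfloor\lambda s^{-1/H}\rfloor,\qquad n=\lfloor N/j^9\rfloor,\qquad s'^2=\frac{s^2}{2j^2\Gamma}.$$

For fixed $j$, the numbers $N$, $n$ and $\Gamma$ are of exact order $p_j^{1/(2H)}$. Since Condition 4 fails, we can choose $p_j$ so large that (A.7) holds and

$$-\log\pi(p_j)\le\Gamma/j,\qquad p_j\le n^3,\qquad s'\le s\le1 .$$

Because $H\ge1/2$, we have $Ns^2\le1$, and (A.6) follows. Also $s'\le s\le(\lambda/N)^H$, so Condition 3 holds.

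Given $(p,\tau)$, the coordinates of $\beta$ are independent centered normals. The variance of $w_m$ is $V_m$ and that of $S_j$ is $V'/(2j^2\Gamma)$, where

$$V_m=\eta^2s^2\sum_l\psi_{I_{j,m}}(t_l)^2,\qquad V'=\eta^2s^2\sum_l\psi_{J_j}(t_l)^2 .$$

Given $p$, both $\sum_mV_m$ and $V'$ are sums of independent variables in $[0,\eta^2/N]$, with mean $v(p):=v_jp/p_j$.

*Verifying (U).* Fix $u<u_1<u_2$. Suppose first that $v(p)\le u_1$. By Bernstein's inequality, $\Pi(V'>u_2\mid p)\le e^{-cN}$. The normal tail bound then gives

$$\Pi(S_j\ge x/j\mid p)\le e^{-cN}+e^{-x^2\Gamma/u_2}.$$

Suppose now that $v(p)>u_1$. Apply (A.2) to the process $s\sum_mW_{j,m}\psi_{I_{j,m}}$, with $zN$ in place of $z$. The integral in (A.2) equals $1-\sum_m\phi(W_{j,m})$, where

$$\phi(y)=\int_0^1\big(1-\exp\{-zN\eta^2s^2y^2\psi_{I_{j,1}}(t)^2\}\big)\,dt .$$

Using $1-e^{-a}\ge a/(1+a)$ and $Ns^2\le1$, we find $p\,\phi(y)\ge zu_1y^2/(1+z\eta^2y^2)$. Hence, with $W$ standard normal,

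$$\Pi(\|h_j\|_K^2\le u\mid p)\le\left(e^{zu}\,\mathbb E\exp\Big\{-\frac{zu_1W^2}{1+z\eta^2W^2}\Big\}\right)^N .$$

The base is $1-z(u_1-u)+o(z)$ as $z\to0$. For a small fixed $z$, the bound is therefore $e^{-cN}$. Since $\Gamma=o(N)$, letting $u_2\downarrow u$ proves (U).

*Verifying (L).* Let $v_j=v$. Let $A_j$ be the event that $p=p_j$ and the following three conditions hold.

1. We have $|V'-v|\le1/j$, and the plateau of every cell below level $j$ contains some $t_l$.
2. We have $\|h_j\|_K^2\le v'$ and $\sum_mw_m^4\le j/N$, and the part of $\beta$ above level $j$ has norm at most $1/n$.
3. The coordinate $S_j$ lies in $[1/j-n^{-2},1/j]$, and each coordinate below level $j$ is within $n^{-2}$ of that of $\beta_*$.

Given $p=p_j$, conditions 1 and 2 hold with probability tending to one, for the following reasons.

- The variances of $V'$ and $\sum_mV_m$ are $O(1/N)$, and $\mathbb E\sum_mV_m^2\le(v^2+\eta^2v)/N$. So $\|h_j\|_K^2$ has mean $v$ and variance $O(1/N)$, and $\mathbb E\sum_mw_m^4=O(1/N)$.
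- By (A.7) there are at most $\log n$ lower plateaus, each of length at least $1/(2\log n)$. For large $j$ we have $p_j\ge s^{-2}\ge n$.
- For $i>j$, (A.7) gives $s_i^2\le1/n_i\le e^{-N}$. So the part of $\beta$ above level $j$ has mean squared norm at most $\eta^2n^3e^{-n}$.

Given any $\tau$ satisfying condition 1, condition 3 is independent of condition 2. Its requirement on $S_j$ has probability at least $cn^{-2}e^{-\Gamma/V'}$. There are at most $\log n$ lower coordinates, with variances between $\eta^2/\log^2n$ and $\eta^2n^3$. Their requirement has probability at least $e^{-C\log^2n}$. Since $\log^2n=o(\Gamma)$ and $-\log\pi(p_j)=o(\Gamma)$, the lower bound on $\Pi(A_j)$ follows.

Let $\mathcal G_j$ be generated by $p$, $\tau$, $\beta-h_j$ and the moduli $|w_m|$. Given $\mathcal G_j$, the signs of the nonzero $w_m$ are independent and uniform. So $\langle h,h'\rangle_K$ is a sum of the numbers $w_m^2$ with independent random signs. On $A_j$, for large $j$,

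$$\log\iint e^{Dn\langle h,h'\rangle_K^+}d\Lambda\,d\Lambda\le\log2+\frac{D^2n^2}2\sum_mw_m^4\le\log2+\frac{D^2n}{2j^8}\le\frac n{j^7}.$$

The other two inequalities in (L) follow from conditions 2 and 3. ∎

**Lemma A.5.** *Suppose that Condition 4 holds for $H=1/2$. Then there is a process (A.5) satisfying (A.6), (A.7), (U) and (L). If Condition 4 fails for some $H<1/2$, the process can also be chosen to satisfy Condition 3 with that $H$.*

*Proof. Construction.* For a large $p_j$ with $\pi(p_j)>0$, put

$$k=p_j-d_j,\qquad L=j+2-\frac{j\log\pi(p_j)}k,\qquad n=\lceil j^3v_jkL\rceil,\qquad M=\lceil e^{j^4L}\rceil .$$

Define level $j$ by

$$|I_j|=e^{-L},\qquad|J_j|=e^{-n},\qquad N=kM,$$

$$s^2=\frac1{k+j^5L},\qquad s'=\min\{s,e^{-n}\},\qquad\rho^2=\frac1{j^2v_jk}.$$

Since $\pi$ has infinite support, we can take $p_j$ so large that $k\ge j^6$, $\rho\le1$ and (A.7) hold. Then $s^2\log N\le(\log k)/k+2/j\to0$, so (A.6) holds. Note that $L\to\infty$ and $\Gamma=(1+o(1))v_jkL$.

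Suppose that Condition 4 fails for some $H<1/2$. For fixed $j$, we can then make $L/\log k$ as small as we like with arbitrarily large $p_j$. We choose $p_j$ so that, in addition,

$$H(L+\log M)\le(1/2-H)\log k .$$

This gives $s\le k^{-1/2}\le(|I_j|/N)^H$. Since also $s'\le|J_j|^H$, Condition 3 holds.

*Verifying (U).* The law $\pi$ has an exponential tail, and $\binom pmy^m\le(1+y)^p$ for $y>0$. Hence $\sum_p\pi(p)\binom pm\le C_0^m$ for all $m\ge1$ and some constant $C_0$. So the prior probability that an interval $I$ contains at least $m$ of the instants is at most $(C_0|I|)^m$.

Suppose that $J_j$ contains no instant and that $I_j$ contains $m$ of them. Then $S_j=\rho\sum_iw_i$, with at most $m$ nonzero terms, so $S_j^2\le\rho^2m\|h_j\|_K^2$. The event in (U) thus forces $m\ge x^2v_jk/u$. For large $j$, its probability is at most

$$C_0e^{-n}+(C_0e^{-L})^{x^2v_jk/u}.$$

This proves (U).

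*Verifying (L).* Let $v_j=v$. Split the cells of $I_j$ into $k$ groups of $M$ cells. We will use one cell from each group, as in a sparse superposition code (Joseph and Barron, 2012).

The slope $\beta_*$ is a linear combination of the functions $K(t,\cdot)$, with one $t$ on each plateau below level $j$. The coefficients do not depend on $j$ or on the positions within the plateaus, and only finitely many of them are nonzero.

Fix $\zeta\in(0,1)$ with $(1+\zeta)^2v\le v'$. Put $\bar b=s^{-1}\sqrt{v/k}$, so that $\bar b\ge\sqrt v$ and $\rho sk\bar b=1/j$. Let $A_j$ be the event that $p=p_j$ and the following three conditions hold.

1. The plateaus of each group contain exactly one of $t_1,\dots,t_k$.
2. We have $|b_l-\bar b|\le\zeta\sqrt v$ for $l\le k$, and $|\sum_{l\le k}(b_l-\bar b)|\le n^{-2}$.
3. The other $d_j$ instants lie, in a fixed order, on the plateaus below level $j$. Their coefficients are within $n^{-2}$ of those of $\beta_*$.

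On $A_j$ we have $|S_j-1/j|\le n^{-2}$ and $\|h_j\|_K^2=s^2\sum_{l\le k}b_l^2\le v'$. The lower levels differ from $\beta_*$ by at most $\sqrt2\,d_jn^{-2}$ in norm. This gives the first two inequalities in (L).

We now bound $\Pi(A_j)$. By the definition of $L$, we have $\pi(p_j)\ge e^{-kL/j}$. Given $p=p_j$, the three conditions are independent.

- Condition 1 has probability $k!\,(e^{-L}/(2k))^k\ge e^{-kL-2k}$.
- Condition 2 describes a central slab of a cube. A sum of independent centered uniform variables has a symmetric unimodal density, so the slab contains a fraction at least $cn^{-2}/k$ of the cube. On the cube, the prior density of $(b_1,\dots,b_k)$ is at least $\exp\{-Ck-Cs^{-2}\}$. The probability is therefore at least $\exp\{-C(k+j^5L+\log n)\}$.
- Condition 3 has probability at least $e^{-C\log^2n}$, by (A.7).

Every exponent other than $kL$ is $o(kL)$. Since $kL=(1+o(1))\Gamma/v$, the lower bound on $\Pi(A_j)$ follows.

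Let $\mathcal G_j$ be generated by $A_j$, $p$, $b$, the instants $t_l$ with $l>k$, and the groups containing $t_1,\dots,t_k$. On $A_j$, both $\beta-h_j$ and $\|h_j\|_K$ are determined by $\mathcal G_j$. Given $\mathcal G_j$, the cells chosen within the groups are independent and uniform.

Since $s^2b_l^2\le4v/k$, the inner product $\langle h,h'\rangle_K$ lies between $0$ and $4v/k$ times a binomial variable with parameters $k$ and $1/M$. For large $j$ we have $k\le n\le2j^3vkL$, and so

$$\log\iint e^{Dn\langle h,h'\rangle_K^+}d\Lambda\,d\Lambda\le\frac kM\,e^{4Dvn/k}\le n\exp\{8Dv^2j^3L-j^4L\}\le\frac n{j^7}.$$

This completes the proof of (L). ∎

#### Proof of Theorem 6

If Condition 4 fails for $H=1/2$, take the process of Lemma A.4. Otherwise take that of Lemma A.5. In both cases, Lemma A.3 gives the first assertion.

Now suppose that Condition 4 fails for a given $H$. There are three cases.

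- If $H\ge1/2$, use Lemma A.4 with this $H$.
- If $H<1/2$ and Condition 4 also fails for $1/2$, use Lemma A.4 with exponent $1/2$. Condition 3 with exponent $1/2$ implies it with exponent $H$.
- If $H<1/2$ and Condition 4 holds for $1/2$, use the second assertion of Lemma A.5.

In each case the process satisfies Condition 3 with exponent $H$, and Lemma A.3 applies. ∎
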